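# Active Detection of Many Anomalies with Switching Latency: The Asymptotic Minimal Cost and When Exclusion Pays

Claude

*Autonomous unpublished manuscript*

**Abstract:** A decision-maker probes $M$ processes one at a time, loses time $s$ at every switch, and pays for each anomaly until its state is declared. Every declaration must have error probabilities at most $\alpha$. Existing optimality results for this problem fix $M$ and let $\alpha\to0$. We determine the minimal cumulative cost as the number $L$ of anomalies grows, uniformly in $\alpha\le 1/4$ and $s\ge0$. We assume known, regular observation distributions and cost rates within a constant factor of one another. For independent states, with no prior above a constant multiple of the average and with $L$ the expected number of anomalies, a policy that tests each process separately is optimal up to a factor $1+O(\log^2L/L)$. We then treat a known number of uniformly placed anomalies, with common distributions and a fraction of normal processes bounded away from zero. Outside an explicit parameter region, the same policy is asymptotically optimal. Inside it, we give the minimal cost by a one-variable formula and attain it by confirming the expensive anomalies and finding the cheap ones by exclusion. In this model, knowing the exact number of anomalies is asymptotically worthless whenever $\alpha\ge L^{-2}$, and the exponent 2 is sharp.

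**Keywords:** anomaly detection; sequential testing; switching cost; large systems

## 1. Introduction

Suppose that some of $M$ processes are abnormal, and that each abnormal process causes damage at a constant rate until it is identified. A single sensor collects noisy observations from one process at a time, and moving the sensor takes time. The goal is to choose where to probe, when to move and when to declare, so that the expected total damage is minimal under a reliability constraint for each process.

Qin, Feng, Yang and Hu [1] formulated this problem to model the localization of attacked components in a network. They observed that a known number of anomalies allows two methods: confirm the anomalies directly, or exclude the normal processes. Their analysis keeps the system fixed and sends the error level to zero. In that limit, locating an anomaly takes a negligible number of observations compared with verifying it. A large network operated at a fixed error level has no such separation. The search, the return visits and the allocation of the error budget all affect the leading term of the cost. This paper solves the large-system problem without requiring the error level to vanish.

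### 1.1. Related Work

The problem descends from Wald's sequential probability ratio test (SPRT) [2] and Chernoff's sequential design of experiments [3]. Cohen and Zhao [4] minimized the detection time in anomaly search as the error vanishes. Switching costs were added to objectives of this kind in [5–7], and to the search for one anomaly among many streams in [8]. For bandit problems with switching costs, no index policy is optimal in general [9].

The cumulative cost was introduced by Cohen, Zhao and Swami [10], who found optimal policies when a test may not be interrupted. With free switching, asymptotically optimal policies as $\alpha\to0$ were given in [11], and in [12] for nonlinear costs. Xing and Fellouris [13] recently minimized all successive declaration times simultaneously, again for a fixed number of streams and vanishing errors. With switching latency, equal costs and known $L$, the DMSC policy of [1] is shown there to be asymptotically optimal for $s=o(\log(1/\alpha))$ and order-optimal for $s$ comparable to $\log(1/\alpha)$. Unequal costs and an unknown number of anomalies are left open in [1].

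For a fixed number of streams, knowing the number of anomalies can improve the leading term of the sample size [4,14]. Growing numbers of streams were studied in [15] for the total sample size of sparse recovery. Table 1 locates our work among the results on cumulative cost.

**Table 1.** Optimality results for the cumulative cost when tests may be interrupted.

| | Without latency | With latency |
|---|---|---|
| Fixed system, $\alpha\to0$ | [11,12] | [1] |
| $L\to\infty$, uniformly in $\alpha$ | This work | This work |

Several of our tools are borrowed. Imposing a resource constraint only in expectation is due to Whittle [16], and was applied to switching costs in [17]. Rounding time-indexed relaxations is standard in stochastic scheduling [18] and for bandits [19]. Rounding at a common random threshold appears in [20]. A first sweep with a shallow lower threshold is used in [13].

### 1.2. Contributions

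All results hold under the assumptions of Section 2.1.

1. For independent, possibly heterogeneous processes, we reduce the $M$-dimensional control problem to a program over single-process tests. The relative error is $O(\log^2L/L)$, with a constant independent of $M$, $\alpha$ and $s$ (Theorem 1). For finite alphabets and boundedly many process classes, this program is approximated by a linear program whose size does not depend on $M$ (Proposition 1).

2. For a known number of anomalies and common distributions, this reduction can fail. We determine the minimal cost to first order as $L\to\infty$, uniformly in the remaining parameters, and give optimal policies (Theorem 2). With unequal costs, a combination of the two methods of [1] can beat both.

3. In the same model, the exact count has no first-order value if $\alpha\ge L^{-2}$, and it can have such value if $\alpha=L^{-\gamma}$ for any $\gamma>2$ (Corollary 1).

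The main step behind the last two results is Lemma A5. With high probability under any policy, the count says almost nothing about any one process until nearly all processes have been tested to a log-likelihood ratio of about $\log L$ in absolute value.

### 1.3. Organization

Section 2 states the model. Section 3 presents the policies and the theorems. Section 4 evaluates the formulas in two examples, and Section 5 concludes. The proofs are in Appendix A.

## 2. System Model and Problem Formulation

### 2.1. System Model

Process $m\in\{1,\dots,M\}$ has a fixed state $\theta_m$, equal to 0 (normal) or 1 (abnormal). Given the states, all observations are independent. Those of process $m$ have density $f_m$ if $\theta_m=0$ and $g_m$ if $\theta_m=1$.

An observation takes one unit of time. A *visit* is a run of consecutive observations from one process, together with the latency $s$ that precedes it. We also charge the latency for the first visit, which changes the minimal cost only by a relative $O(1/M)$.

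A policy $\Gamma$ may be randomized and may use all past observations. At any *moment*, meaning time 0 or the end of an observation, it may declare any processes. Process $m$ is declared at an almost surely finite time $\tau_m$, with decision $\delta_m$, and is not probed afterwards. The policy is *admissible* if

$$P(\delta_m\ne\theta_m\mid\theta_m=i)\le\alpha\qquad\text{for all }m\text{ and }i=0,1 .$$

With cost rates $c_m$, define

$$C(\Gamma)=E\sum_m c_m\theta_m\tau_m,\qquad C^*=\inf_{\Gamma\text{ admissible}}C(\Gamma). \tag{1}$$

We fix a constant $K_0>1$ and assume the following.

**(H1)** The densities $f_m,g_m$ are mutually absolutely continuous, $\int\sqrt{f_mg_m}\le1-1/K_0$, and $\log(g_m/f_m)$ has second moment at most $K_0$ under both.

**(H2)** $1/K_0\le c_m\le1$, $\;0<\alpha\le1/4$, and $s\ge0$.

We study two priors, writing $\pi_m=P(\theta_m=1)$.

- **Independent model.** The states are independent, $0<\pi_m<1$, $L:=\sum_m\pi_m\ge2$, and $\pi_m\le K_0L/M$.
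- **Known-count model.** The set of anomalies is uniform among the sets of size $L$, where $2\le L\le(1-1/K_0)M$. All processes share one fixed pair $(f,g)$.

Both models allow $L/M\to0$.

### 2.2. Notations

Let $S_m$ be the sum of the log-likelihood ratios $\log(g_m/f_m)$ of the observations taken so far from process $m$. Put

$$B=\log(1/\alpha),\qquad \ell=\log L,\qquad N=M-L,\qquad \Theta=M(1+s)+LB .$$

The minimal cost will be of order $L\Theta$. In the known-count model, let $D_1=D(g\|f)$, $D_0=D(f\|g)$, and

$$a=\frac B{D_1},\quad b=\frac B{D_0},\quad\kappa=\min\Big\{1,\frac\ell B\Big\},\quad X=Ms+La,\quad Y=Ms+\kappa La+Nb. \tag{2}$$

For small $\alpha$, $X$ is the duration of a sweep that confirms the anomalies, and $Y$ is that of a sweep that finds them by exclusion.

The letter $K$ and the symbol $O(\cdot)$ involve constants that depend only on $K_0$. All limits are taken as $L\to\infty$. They are uniform in $M$, $\alpha$, $s$ and the cost rates.

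## 3. The LOP and CTE Policies

### 3.1. The Label-Ordered Probing (LOP) Policy

**Definition 1.** A *plan* for process $m$ is a randomized procedure that sees only the observations of process $m$. At the outset, and after each visit, it either declares a state or requests a visit. Each request carries a *label* $u\ge0$, no smaller than the previous label. During a visit, the plan decides sequentially how many observations to take, at least one. It must declare almost surely in both states.

A visit with $n$ observations has length $s+n$. Let $H_m(u)$ be the total length of the visits with labels at most $u$, and let $H_m=H_m(\infty)$. Let $U_m$ be the last label, or 0 if there is no visit. We write $P_i,E_i$ for the law of a plan in state $i$.

A family of plans, one for each process, has *load* and *objective*

$$x(u)=\sum_m\big[\pi_mE_1H_m(u)+(1-\pi_m)E_0H_m(u)\big],\qquad J=\sum_mc_m\pi_mE_1U_m .$$

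It is *feasible* if $x(u)\le u$ for all $u\ge0$ and every plan has both error probabilities at most $\alpha$. Define

$$V=\inf\{J:\text{ the family is feasible}\}. \tag{3}$$

A label is a nominal appointment time, and the load constraint forbids overbooking on average. The value $V$ depends on the prior only through its marginals.

**Algorithm 1: The LOP policy.**

1. Choose a feasible family with $J\le V+\Theta$, and trim it as in Lemma A4.
2. Start all plans with independent randomization.
3. Repeatedly carry out a pending visit with the smallest label. Declare a process as soon as its plan does.

### 3.2. The Confirm-Then-Exclude (CTE) Policy

Consider the known-count model, with $c_1\ge\dots\ge c_M$. For $v\in[0,1]$, let $W(v)=\int_v^1c_{\lceil yM\rceil}\,dy$. For $q\in[0,1]$, define

$$\Psi(q)=\int_0^q\Big[XW(v)+N\min\{bW(v),(s+b)W(q)\}\Big]dv+(1-q)\,Y\,W(q). \tag{4}$$

The policy confirms the anomalies among the $qM$ most expensive processes and identifies the others by exclusion. The minimum in (4) compares two ways of clearing a normal process. Clearing it at once delays all anomalies still waiting. Clearing it later costs another switch, but delays only those left for exclusion.

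**Algorithm 2: The CTE policy.** Let $q$ minimize $\Psi$, and let $h=\ell^{1/4}$. Call $m$ *postponable* if $m\le qM$ and $bW(m/M)>(s+b)W(q)$.

1. For $m=1,\dots,M$, probe process $m$ until $S_m$ reaches a threshold.
   - The upper threshold is $B+h$ if $m\le qM$, and $\ell+h$ otherwise.
   - The lower threshold is $-h$ if $m$ is postponable, and $-B-h$ otherwise.
2. Revisit each postponable process with $|S_m|<B+h$, and probe it until $|S_m|\ge B+h$.
3. During Steps 1 and 2, declare a process $m\le qM$ abnormal as soon as $S_m\ge B+h$.
4. If exactly $L$ processes now have $S_m>0$, declare all remaining processes by the sign of $S_m$. Otherwise test them afresh, in label order, with the basic plans of Lemma A1 for $A=B+\log2$.

### 3.3. Performance Analysis

**Definition 2.** A policy is *asymptotically optimal* if it is admissible and $C(\Gamma)/C^*\to1$ as $L\to\infty$.

#### 3.3.1. Performance Analysis for the Independent Model

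**Theorem 1.** *Assume (H1), (H2) and the independent model. There are $K$ and $L_0$, depending only on $K_0$, such that for $L\ge L_0$ the LOP policy is admissible and*

$$\Big(1-\frac{K\log L}{L}\Big)V\le C^*\le C(\mathrm{LOP})\le\Big(1+\frac{K\log^2L}{L}\Big)V .$$

**Proof.** A plan can imitate any policy by simulating the other processes, which gives the lower bound. Under LOP, the load constraint bounds the expected time an anomaly waits for other processes by its expected last label. The details are in Appendices A.1–A.3. ∎

**Proposition 1.** *In either model, suppose that observations take $d$ values and that the processes form $k$ classes with identical $(f_m,g_m,c_m,\pi_m)$. Let $0<\varepsilon<1/2$ and $n=\lceil K_0\log(1/(\varepsilon\alpha))\rceil$. A feasible family with $J\le(1+K\varepsilon)V$ is obtained from a linear program with $O\big(k(n+1)^d\varepsilon^{-1}\log(n/\varepsilon)\big)$ variables. Using it in Algorithm 1 gives cost at most $(1+K\varepsilon+K\log^2L/L)V$.*

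The proof is in Appendix A.3.

#### 3.3.2. Performance Analysis for the Known-Count Model

We say that **Case II** holds if $Y<X/2$, or equivalently

$$Ms+\frac{2NB}{D_0}<\frac{L\,(B-2\log L)}{D_1}. \tag{5}$$

Otherwise **Case I** holds.

**Theorem 2.** *Assume (H1), (H2) and the known-count model. As $L\to\infty$, uniformly in $M$, $\alpha$, $s$ and the cost rates:*

- *In Case I, $C^*=(1+o(1))V$, and the LOP policy is asymptotically optimal.*
- *In Case II, $C^*=(1+o(1))L\min_q\Psi(q)$, and the CTE policy is asymptotically optimal. In this case $V=(1+o(1))L\Psi(1)$.*

**Proof.** Appendix A.4 bounds the information carried by the count. When that information arrives too late to matter, Appendix A.5 converts any policy into a family of plans. Otherwise, Appendix A.6 bounds the cost along typical sample paths by rounding partial evidence at a random threshold. Appendix A.7 analyzes CTE and combines the bounds. ∎

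Let $C^*_{\rm cnt}$ be the minimal cost in the known-count model. Let $C^*_{\rm ind}$ be the minimal cost in the independent model with the same distributions and costs and with $\pi_m=L/M$.

**Corollary 1.** *Under the assumptions of Theorem 2:*

*(a) $C^*_{\rm cnt}/C^*_{\rm ind}\to1$ in Case I, and in particular whenever $\alpha\ge L^{-2}$.*

*(b) If all $c_m=c$, then in Case II*

$$C^*_{\rm cnt}\sim cL\Big(Ms+\frac{L\log L}{D_1}+\frac{NB}{D_0}\Big),\qquad C^*_{\rm ind}\sim\frac{cL}2\Big(Ms+\frac{LB}{D_1}\Big). \tag{6}$$

*(c) Let $\gamma>2$, and let $\nu>0$ satisfy $2/\gamma+2\nu D_1/D_0<1$. If $\alpha=L^{-\gamma}$, $s=0$, $N/L\to\nu$ and the costs are equal, then $C^*_{\rm cnt}/C^*_{\rm ind}\to2/\gamma+2\nu D_1/D_0$. Thus the exponent 2 in (a) cannot be increased.*

## 4. Numerical Results

The numbers below evaluate the limiting formulas and are not simulations. Both examples have $s=0$, $Nb=La/5$ and $\alpha=L^{-\gamma}$.

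### 4.1. Equal Costs

The ratio $C^*_{\rm cnt}/C^*_{\rm ind}$ tends to $\min\{1,\,0.4+2/\gamma\}$. The count saves 60% as $\gamma\to\infty$, 20% at $\gamma=5$, and nothing for $\gamma\le10/3$.

### 4.2. Unequal Costs

Let $\gamma=10$. Give one tenth of the processes cost 1 and the others cost $0.01$. Table 2 shows that combining the two methods is better than using either one.

**Table 2.** Values of (4) in the second example.

| Method | $q$ | $\Psi(q)/(La)$ |
|---|---|---|
| Exclusion only | 0 | 0.03270 |
| Confirm, then exclude | 0.1 | 0.00851 |
| Confirmation only | 1 | 0.00995 |

### 4.3. Discussion

The term $L\log L/D_1$ in (6) is of lower order when $L$ is fixed and $\alpha\to0$, as in [1]. It is the time needed to make sure that no normal process is hiding among the apparent anomalies.

This term explains the exponent 2. Exclusion must spend a fraction $\kappa$ of the confirmation time on nearly every anomaly before it releases any. Under confirmation with equal costs, the average anomaly waits for only half of the others. Exclusion can therefore win only if $\kappa<1/2$.

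## 5. Conclusions

Under (H1) and (H2), we determined the minimal cumulative cost in the two models of Section 2.1 as the number of anomalies grows, uniformly in the error level and the latency. Separate tests ordered by labels are asymptotically optimal, except possibly when the count is known and (5) holds. In that region the CTE policy is asymptotically optimal.

The results do not give the optimal constant for bounded $L$, and Theorem 2 has no explicit rate. Unknown distributions, time-varying costs, and heterogeneous distributions with a known count are not treated here.

## Appendix A. Proof for Theorems

### Appendix A.1. Preliminaries

By (H1), both divergences of every process lie in $[2/K_0,\sqrt{K_0}]$. We use four standard facts about a single process, with divergences $D_1,D_0$.

- **(F1)** For $h\ge0$, $P_0(\sup S\ge h)\le e^{-h}$ and $P_1(\inf S\le-h)\le e^{-h}$ (Ville's inequality).
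- **(F2)** In state 1, the mean number of observations needed for $S$ to rise by $h$ is at most $h/D_1+K$. In state 0, the mean number needed to fall by $h$ is at most $h/D_0+K$ (Wald's identity and Lorden's bound [21]).
- **(F3)** After $n$ observations, the sign of $S$ gives the wrong state with probability at most $e^{-n/K_0}$ (the Bhattacharyya bound).
- **(F4)** If an event determined by a sequentially stopped sample has probability $p$ in state 1 and $p'$ in state 0, then the mean sample size in state 1 is at least $\mathrm{kl}(p,p')/D_1$ [2]. Here $\mathrm{kl}$ is the binary divergence, and $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$.

**Lemma A1 (Basic plans).** *Let $A\ge1$ and $\Theta(A)=M(1+s)+LA$. There is a family of plans with errors at most $e^{-A}$, load $x(u)\le u$, $E_1U_m\le K\Theta(A)$ and $E_1H_m\le K(s+A)$. The load bound also holds conditionally on any state vector with at most $L$ anomalies.*

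**Proof.** A visit lasts until $S\ge A$, or until $S$ has fallen by at least 1 since the visit began. At its end, declare abnormal if $S\ge A$ and normal if $S\le-A$. Otherwise request another visit. By (F1), the errors are at most $e^{-A}$.

In state 0, each visit has mean length at most $s+K$. In state 1, visit $k$ occurs with probability at most $e^{-(k-1)}$, and the mean total sample size is at most $KA$. The first $k$ visits of all processes therefore have mean total length at most

$$Mk(s+K)+L(2s+KA)\le kK_1\Theta(A)$$

for a constant $K_1$. Give visit $k$ the label $kK_1\Theta(A)$. ∎

**Lemma A2.** *(a) $L\Theta/K\le V\le KL\Theta$.*

*(b) Suppose a family has $x(u)\le u$ and errors at most $(1+\eta)\alpha$, with $\eta\le1/2$. Replace each plan, with probability $2\eta$, by the basic plan with $A=B+\log2$. The new family is feasible, and its objective is larger by at most $K\eta L\Theta$.*

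**Proof.** Part (b) follows from Lemma A1 and $(1-2\eta)(1+\eta)+\eta\le1$. The upper bound in (a) is Lemma A1 with $A=B$.

For the lower bound, take a feasible family and any $u$, and put $p_m(u)=P_1(U_m\le u)$. The event $\{\delta_m=1,\,U_m\le u\}$ has probability at least $p_m(u)-\alpha$ in state 1 and at most $\alpha$ in state 0. It is determined by the randomization and the visits with labels at most $u$. Whether such a visit occurs depends only on the randomization. Hence, in both states,

$$P_i(\text{some visit has label}\le u)\ge p_m(u)-2\alpha. \tag{A1}$$

Let $u>16K_0J/L$. By Markov's inequality, $\sum_m\pi_m(1-p_m(u))\le L/16$. The processes with $p_m(u)\ge7/8$ thus have total prior mass at least $L/2$, so there are at least $M/(2K_0)$ of them.

By (A1), each of them contributes at least $\frac38(1+s)$ to $x(u)$. By (F4), each takes on average at least $\mathrm{kl}(5/8,\alpha)/K\ge B/K$ observations with labels at most $u$ in state 1. Therefore $u\ge x(u)\ge\Theta/K$. ∎

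### Appendix A.2. The Lower Bound in the Independent Model

**Lemma A3.** *In the independent model, $V\le C^*+K\Theta\ell$.*

**Proof.** Let $\Gamma$ be admissible, and put $n_0=\lceil K_0(B+\ell)\rceil$. The plan for process $m$ draws states for the other processes from their priors. It then runs $\Gamma$ with real observations of $m$ and simulated observations of the others.

When $\Gamma$ begins a visit to $m$ at time $t$, the plan requests a visit with label $t+s+n_0$ and takes the observations that $\Gamma$ takes. It copies the declaration of $\Gamma$, with one exception: upon taking its $n_0$-th observation, it stops and declares by the sign of $S_m$.

In state $i$, the simulation follows the law of the true run given $\theta_m=i$. By (F3), the errors are at most $\alpha+\alpha/L$. Also, $x(u)$ is the mean total length, in the true run, of the truncated visits that begin by time $u-s-n_0$. These are disjoint subintervals of $[0,u]$, so $x(u)\le u$.

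Finally, $U_m\le\tau_m+s+n_0$, so

$$J\le C(\Gamma)+L(s+n_0)\le C(\Gamma)+K\Theta\ell .$$

Apply Lemma A2(b) with $\eta=1/L$. ∎

### Appendix A.3. The Expected Cumulative Cost of the LOP Policy

**Lemma A4 (Trimming).** *Any feasible family with $J=O(L\Theta)$ can be modified so that running it in label order is admissible and costs at most $J+K\Theta\ell^2$, in both models.*

**Proof.** Let $\Theta_1\le K\Theta\ell$ bound $E_1U_m$ for the basic plans with $A=B+\ell$. Put

$$w(u)=\sum_mc_m\pi_mP_1(U_m>u),\qquad F(u)=\int_u^\infty w(y)\,dy,$$

so that $F(0)=J$. There is a point $u^*\le\Theta_1\log(L+1)$ with

$$\Theta_1w(u^*)\le F(u^*)+J/L. \tag{A2}$$

Otherwise $\log(F+J/L)$ would have derivative below $-1/\Theta_1$ almost everywhere on that interval. This would force $F+J/L<J/L$ at its right end.

Whenever a plan requests a label above $u^*$, replace its remainder by a fresh basic plan with $A=B+\ell$ and with labels increased by $u^*$. The load constraint is preserved, and the errors are at most $\alpha+\alpha/L$. By (A2), the new objective is at most

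$$J-F(u^*)+\Theta_1w(u^*)\le J+J/L .$$

Now apply Lemma A2(b) with $\eta=1/L$. The result is a feasible family with objective $J'\le J+K\Theta$ and

$$\sum_m\pi_mE_1H_m\le u^*+KL(s+B+\ell)\le K\Theta\ell^2. \tag{A3}$$

Run this family in label order. Each declaration depends only on its own plan, so the policy is admissible. Until $m$ is declared, its pending label is at most $U_m$. Hence

$$\tau_m\le H_m+\sum_{j\ne m}H_j(U_m).$$

Given $\theta_m=1$, the variable $U_m$ is independent of the other plans. In both models, $P(\theta_j=i\mid\theta_m=1)\le\frac M{M-1}P(\theta_j=i)$ for $j\neq m$. The load constraint then gives

$$E[\tau_m\mid\theta_m=1]\le E_1H_m+\tfrac M{M-1}E_1U_m .$$

Multiply by $c_m\pi_m$ and sum, using (A3) and $J'/(M-1)\le K\Theta$. ∎

Lemmas A2(a), A3 and A4 prove **Theorem 1**.

**Proof of Proposition 1.** Start from a feasible family with $J\le(1+\varepsilon)V$. With probability $2\varepsilon$, use instead the basic plan with $A=B+\log 2$. This lowers the errors to $(1-\varepsilon)\alpha$. Then stop each plan at its $n$-th observation and declare by sign. By (F3), the family remains feasible.

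The total length of all visits is now at most $Mn(1+s)\le n\Theta$, so larger labels may be lowered to $n\Theta$. Round all labels up to the grid $\{\varepsilon\Theta(1+\varepsilon)^i:i\ge0\}$, which does not increase the load. Average the plans within each class. The resulting objective is at most $(1+K\varepsilon)V$.

Such a plan controls a finite acyclic decision process. Its state consists of the symbol counts, the current label, and whether a visit is in progress. Its actions are to advance the label by one step, begin or end a visit, observe, or declare. Take as variables the state-action probabilities under $f_m$. The probabilities under $g_m$ follow by multiplying by the likelihood ratio, which depends only on the counts.

The objective, the errors and the loads at the grid points are linear in these variables. Conversely, any nonnegative solution of the flow equations is realized by choosing actions in proportion to it. This gives the linear program. Lemma A4 gives the cost bound. ∎

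### Appendix A.4. The Information Carried by the Count

From now on we work in the known-count model, with law $P$, and take $L$ large. Let $Q$ be the law of the same policy under independent states with $\pi_m=L/M$, and let $Z=\sum_j\theta_j$. Then $P=Q(\cdot\mid Z=L)$, and Stirling's formula gives $Q(Z=L)\ge1/(K\sqrt L)$.

Under $Q$, given the history, the states are independent with odds $z_j=(L/N)e^{S_j}$. Let $\mathsf e_k$ denote the $k$-th elementary symmetric polynomial, and define

$$\beta_m=\log\frac{\mathsf e_{L-1}\big((z_j)_{j\ne m}\big)}{\mathsf e_L\big((z_j)_{j\ne m}\big)} .$$

Since $\binom{M-1}{L}/\binom{M-1}{L-1}=N/L$, the quantity $e^{\beta_m}$ is the likelihood ratio of the history for $L-1$ versus $L$ uniformly placed anomalies among the processes other than $m$. Consequently, under $P$,

$$\text{the log-likelihood ratio of the history for }\theta_m=1\text{ versus }\theta_m=0\text{ is }S_m+\beta_m. \tag{A4}$$

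Initially $\beta_m=0$. Let $T$ be the first moment at which $\max_m|\beta_m|>1/\ell$, with $T=\infty$ if there is none.

**Lemma A5.** *Uniformly over policies, the following hold with $P$-probability $1-o(1)$.*

*(i) If $T<\infty$, then at $T$ all but $o(L)$ anomalies have $S_j\ge\ell-5\log\ell$.*

*(ii) At every moment, and for every $m$ with $|\beta_m|>1/\ell$, all but $o(N)$ normal processes have $S_j\le-\beta_m^+-\ell+5\log\ell$.*

**Proof.** Write

$$\rho_j(\beta)=\frac{z_je^\beta}{1+z_je^\beta},\qquad\rho_j=\rho_j(0),\qquad\sigma^2=\sum_j\rho_j(1-\rho_j).$$

*Step 1: the true count stays plausible.* Stop at the first moment when $Q(Z=L\mid\text{history})<L^{-2}$. Under $P$, such a moment exists with probability at most $L^{-2}/Q(Z=L)=o(1)$. Assume that it does not exist. Bernstein's inequality then gives, at every moment,

$$\Big|L-\sum_j\rho_j\Big|\le2\sigma\sqrt\ell+2\ell. \tag{A5}$$

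*Step 2: an informative count forces small variance.* Fix a moment and an index $m$ with $|\beta|>1/\ell$, where $\beta=\beta_m$. A sum of independent Bernoulli variables has a strictly log-concave distribution on its support, and each mode is within 1 of its mean (Darroch [22]).

Apply this to the variables with parameters $\rho_j(\beta)$, $j\ne m$. By the definition of $\beta$, their sum takes the values $L-1$ and $L$ with equal probability. Both values are therefore modes, and

$$\Big|L-\sum_j\rho_j(\beta)\Big|\le2. \tag{A6}$$

Put $R=\sum_j\rho_j(\beta^+)(1-\rho_j)$, so that $R\ge\sigma^2$. Direct calculation gives

$$\begin{aligned}\rho_j(\beta)-\rho_j&=(1-e^{-\beta})\rho_j(\beta)(1-\rho_j)&&(\beta>0),\\ \rho_j-\rho_j(\beta)&\ge(1-e^{\beta})\rho_j(1-\rho_j)&&(\beta<0).\end{aligned}$$

Summing and using (A5) and (A6), we obtain $R/(2\ell)\le2\sqrt{R\ell}+2\ell+2$. Hence

$$\sigma^2\le R\le K\ell^3. \tag{A7}$$

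*Step 3: the anomalies.* Under $Q$, given the history at $T$, the number of anomalies with $z_j<1$ is a sum of independent Bernoulli variables with mean at most $2\sigma^2$. When $\sigma^2\le K\ell^3$, it exceeds $\ell^4$ with probability at most $\exp(K\ell^3-\ell^4)$. Passing to $P$ costs a factor $K\sqrt L$, so this event has probability $o(1)$.

Every $j$ with $1\le z_j\le L/\ell^4$ contributes at least $\ell^4/(4L)$ to $\sigma^2$. By (A7), there are at most $KL/\ell$ such indices. All remaining anomalies have $S_j>\log(N/\ell^4)\ge\ell-5\log\ell$. This proves (i).

*Step 4: the normal processes.* By (F1) and Markov's inequality, with probability $1-o(1)$ at most $N/\sqrt\ell$ normal processes ever have $S_j\ge\log\ell$. The others always satisfy $1/z_j\ge1/(K_0\ell)$.

The $j$-th term of $R$ is at least $\frac14\min\{1,\,z_je^{\beta^+},\,1/z_j\}$. Each of these other processes with $z_je^{\beta^+}\ge\ell^4/N$ therefore contributes at least $\ell^4/(4N)$ to $R$. By (A7), there are at most $KN/\ell$ of them. The rest have $S_j<-\beta^+-\ell+4\log\ell$. This proves (ii). ∎

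The remaining analysis distinguishes two regimes:

$$\text{Regime 1: }\ B\le\ell/2\ \text{ or }\ \Theta\le M\sqrt\ell;\qquad\text{Regime 2: }\ B>\ell/2\ \text{ and }\ \Theta>M\sqrt\ell .$$

### Appendix A.5. The Lower Bound in Regime 1

**Lemma A6.** *In Regime 1, $V\le C^*+o(L\Theta)$.*

**Proof.** Fix $\eta\in(0,1/4)$ and an admissible $\Gamma$. By Lemma A4, we may assume $C(\Gamma)\le KL\Theta$. Construct the plan for $m$ as in Lemma A3, simulating the other processes with $L-1$ uniformly placed anomalies. Add two rules, checked at each moment before the declarations of $\Gamma$.

- If $S_m\ge B+\ell/4$, declare $m$ abnormal.
- Otherwise, if $|\beta_m|>1/\ell$, *abandon* the simulation and run a fresh basic plan with $A=B+\log(1/\eta)$.

Since $\beta_m$ does not change during a visit to $m$, abandonment occurs only between visits.

In state 1, the simulation follows $P(\cdot\mid\theta_m=1)$. In state 0, the simulated history after any fixed number of observations has density $e^{\beta_m}$ with respect to $P(\cdot\mid\theta_m=0)$. Before abandonment, this density is at most $e^{1/\ell}$. It follows that the plan terminates almost surely and that, for large $L$, its errors are at most

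$$\alpha\big(e^{1/\ell}+L^{-1/4}+L^{-1}+\eta\big)\le(1+2\eta)\alpha .$$

Each latency and each observation is decided on the basis of the preceding history. Applying the density bound to each of them shows that the visits before abandonment have load at most $e^{1/\ell}u$. Multiply their labels by $\lambda=e^{1/\ell}/(1-\eta)$. Divide the labels of each basic plan by $\eta$ and add the last label already used. The total load is then at most $(1-\eta)u+\eta u=u$.

Let $n_{\rm ab}$ be the number of anomalies for which these rules lead to abandonment in the true run. Then, for a constant $K_\eta$ that depends also on $\eta$,

$$J\le\lambda\big(C(\Gamma)+K\Theta\ell\big)+K_\eta\Theta\,E\,n_{\rm ab}.$$

We claim that $E\,n_{\rm ab}=o(L)$. An anomaly counted by $n_{\rm ab}$ has $T\le\tau_m$, and has $S_m<B+\ell/4$ at $T$. If $B\le\ell/2$, Lemma A5(i) proves the claim.

Suppose instead that $\Theta\le M\sqrt\ell$. By Lemma A5(ii), with probability $1-o(1)$, either $T=\infty$ or all but $o(N)$ normal processes have $S_j\le-\ell/2$ at $T$. By the strong law and Markov's inequality, with probability $1-o(1)$ all but $o(N)$ normal processes need at least $\ell/(4D_0)$ observations to reach that level. Thus $T\ge M\ell/K$ with probability $1-o(1)$, and

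$$E\,n_{\rm ab}\le o(L)+\frac{K\,C(\Gamma)}{M\ell}=o(L).$$

Lemma A2(b) now gives $V\le C(\Gamma)+K\eta L\Theta+o(L\Theta)$. Let $\eta\to0$. ∎

### Appendix A.6. The Lower Bound in Regime 2

In Regime 2 we have $\alpha\to0$, $M\ell^{1/4}=o(\Theta)$ and $\Theta/K\le X\le K\Theta$.

**Lemma A7.** *In Regime 2, $V=L\Psi(1)+o(L\Theta)$.*

**Proof.** Note that $\Psi(1)=X\int_0^1W$. For a feasible family, let $\bar p(u)=M^{-1}\sum_mp_m(u)$. By (A1) and (F4),

$$u\ge x(u)\ge\bar p(u)X-o(\Theta).$$

Since the costs are sorted, $\sum_mc_m\pi_m(1-p_m(u))\ge LW(\bar p(u))$. Integrating over $u\in[0,X]$ gives $J\ge L\Psi(1)-o(L\Theta)$.

Conversely, let $h=\ell^{1/4}$. Let the first visit to process $m$ be an SPRT with thresholds $-h$ and $B+\log2$. By (F2), its mean length under the prior is at most $X'/M$, where $X'=X+KMh$. Give it the label $mX'/M$. After an upper exit, declare abnormal. After a lower exit, run a fresh basic plan with $A=B+\log2$ and labels increased by $X'$. This family is feasible, and (F1) gives

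$$J\le\frac{LX'}{M^2}\sum_mmc_m+Ke^{-h}L\Theta=L\Psi(1)+o(L\Theta).\qquad∎$$

Let $b'=\min\{b,La/N\}$, so that $Nb'\le K\Theta$. Define $Y'$ and $\Psi'$ by replacing $b$ with $b'$ in $Y$ and $\Psi$.

**Lemma A8.** *In Regime 2, $C^*\ge L\min_q\Psi'(q)-o(L\Theta)$.*

**Proof.** Fix a small $\varepsilon>0$ and an admissible policy. Let $n_j(t)$ be the number of observations of process $j$ by time $t$.

*Step 1: a typical run.* Call an anomaly *regular* if its sum after $n$ observations is at most $(1+\varepsilon)D_1n+\varepsilon B$ for all $n$. Define regular normal processes in the same way, using $-S_j$ and $D_0$. By the strong law, each process is regular with probability $1-o(1)$. For regular processes and $y\le1$,

$$\begin{aligned}S_j\ge yB&\ \Rightarrow\ n_j\ge(y-2\varepsilon)a&&\text{(anomalies)},\\ S_j\le-yB&\ \Rightarrow\ n_j\ge(y-2\varepsilon)b&&\text{(normal processes)}.\end{aligned} \tag{A8}$$

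By (A4) and admissibility,

$$P\big(S_m+\beta_m<(1-\varepsilon)B\text{ at }\tau_m\mid\theta_m=1\big)\le\alpha+e^{(1-\varepsilon)B}\alpha=o(1).$$

Call an anomaly *kept* if it meets three conditions:

- it is regular;
- $S_m+\beta_m\ge(1-\varepsilon)B$ at $\tau_m$;
- if $T<\infty$, then $S_m\ge\ell-5\log\ell$ at $T$.

Order the processes by their first visits, placing unvisited ones last in index order. The *position* of a process is its rank divided by $M$. Given the history and the states of the visited processes, the unvisited states are exchangeable. The states in this order therefore form a uniformly random arrangement.

With probability $1-o(1)$, all of the following hold.

- The conclusions of Lemma A5 hold.
- At least $(1-\varepsilon)L$ anomalies are kept, and at least $(1-\varepsilon)N$ normal processes are regular.
- For every $v\in[0,1]$, the first $\lfloor vM\rfloor$ processes contain $vL\pm\varepsilon L$ anomalies, both in visit order and in cost order.

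The last statement follows from Chebyshev's inequality on a finite grid of values of $v$, and monotonicity. Fix a run with these properties.

*Step 2: rounding the evidence.* Let $\zeta(t)$ be the maximum of $\beta_m/B$ over all $m$ and all moments up to $t$. For $r\in(0,1)$, let $T_r$ be the first moment with

$$\zeta>\varepsilon+r(1-\kappa).$$

For large $L$, $T\le T_r$. We use the following terms, which depend on $r$.

- A kept anomaly is *confirmed* if $\tau_m<T_r$.
- A normal process is *cleared* at time $t$ if $n_j(t)>(r-3\varepsilon)^+b'$.
- A normal process is *prompt* if it is cleared by the end of its first visit.

At each moment $t$, define a rounded clock:

$$\begin{aligned}\phi_r(t)={}&s\cdot\#\{\text{visits with an observation by }t\}+b'\cdot\#\{\text{normal processes cleared at }t\}\\&+\sum_{m\text{ kept}}\Big[\min\{n_m(t),\kappa a\}+(1-\kappa)a\,\mathbf 1\{m\text{ confirmed},\ \tau_m\le t\}\Big].\end{aligned}$$

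Let $\omega_m$ be the measure of the set of $r$ for which $m$ is confirmed. If $\omega_m>0$, then $\zeta(\tau_m)\le\varepsilon+(1-\omega_m)(1-\kappa)$. Hence $S_m\ge(\kappa+(1-\kappa)\omega_m-2\varepsilon)B$ at $\tau_m$, and (A8) gives

$$n_m(\tau_m)\ge\big(\kappa+(1-\kappa)\omega_m-4\varepsilon\big)a. \tag{A9}$$

On average over $r$, a kept anomaly therefore contributes at most $n_m(t)+4\varepsilon a$ to the sum in $\phi_r(t)$. A normal process contributes on average at most $n_j(t)+3\varepsilon b'$ to the clearing term. Consequently,

$$\int_0^1\phi_r(t)\,dr\le t+O(\varepsilon\Theta). \tag{A10}$$

*Step 3: the rounded declaration times.* Fix $r$. Let $t_1\le t_2\le\dots$ be the declaration times of the kept anomalies. Let $k$ of them be confirmed, and put $q=k/L$. Let $\Pi(v)$ and $\bar\Pi(v)$ count the prompt and non-prompt normal processes with positions at most $v$.

Every kept anomaly is visited by its declaration. Indeed, if $\zeta(\tau_m)\le\varepsilon$, then $S_m\ge(1-2\varepsilon)B>0$ at $\tau_m$. Otherwise $T\le\tau_m$, and $S_m>0$ at $T$.

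Let $i\le k$. At least $i$ anomalies have been visited by $t_i$, so all first visits up to position $i/L-O(\varepsilon)$ are complete. By (A9), each of the first $i$ kept anomalies contributes at least $(1-4\varepsilon)a$ to the clock. Thus

$$\phi_r(t_i)\ge\frac iLX+b'\,\Pi(i/L)-O(\varepsilon\Theta). \tag{A11}$$

Let $i>k$, so that $t_i\ge T_r\ge T$. Since $\ell-5\log\ell\ge(\kappa-\varepsilon)B$, every kept anomaly has been visited and has at least $(\kappa-3\varepsilon)a$ observations.

By Lemma A5(ii), all but $o(N)$ normal processes have $S_j\le-rB<0$ at $T_r$. By (A8), all but $O(\varepsilon N)$ normal processes are therefore cleared. Each cleared process that is not prompt has been visited at least twice. Hence

$$\phi_r(t_i)\ge Ms+s\bar\Pi(q)+Nb'+\kappa La+(1-\kappa)ak-O(\varepsilon\Theta).$$

Since $\Pi(q)+\bar\Pi(q)=qN+O(\varepsilon N)$, this can be written as

$$\phi_r(t_i)\ge qX+b'\,\Pi(q)+\Delta-O(\varepsilon\Theta),\qquad\Delta=(s+b')\bar\Pi(q)+(1-q)Y'. \tag{A12}$$

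*Step 4: summing the costs.* By the last property in Step 1, the $i$-th most expensive anomaly has index at most $(i/L+2\varepsilon)M$. Any set of at least $(1-v-\varepsilon)L$ anomalies thus has total cost at least $LW(v)-O(\varepsilon L)$. This applies to the kept anomalies whose rank in declaration order exceeds $vL$.

Up to their error terms, (A11) and (A12) define a nondecreasing function of $i/L$, bounded by $K\Theta$. Weighting each increment by the total cost of the anomalies that come after it gives

$$\sum_{m\text{ kept}}c_m\phi_r(\tau_m)\ge L\Big[X\int_0^qW+b'\!\!\sum_{j\text{ prompt},\,v_j\le q}\!\!W(v_j)+\Delta W(q)\Big]-O(\varepsilon L\Theta),$$

where $v_j$ is the position of $j$.

Each normal process with $v_j\le q$ contributes at least $\min\{b'W(v_j),(s+b')W(q)\}$ to the bracket. This is a nonincreasing function of $v_j$ with values in $[0,b']$. The number of normal processes up to position $v$ is $vN+O(\varepsilon N)$. Their total contribution is therefore at least $N$ times the integral of that function over $[0,q]$, minus $O(\varepsilon\Theta)$.

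The bracket is thus at least $\Psi'(q)-O(\varepsilon\Theta)$. Average over $r$ and use (A10). On the fixed run,

$$\sum_mc_m\theta_m\tau_m\ge L\min_q\Psi'(q)-O(\varepsilon L\Theta).$$

Such runs have probability $1-o(1)$, and $\Psi'\le K\Theta$. Take expectations and let $\varepsilon\to0$. ∎

### Appendix A.7. Asymptotic Optimality in the Known-Count Model

Condition (5) implies $B>2\ell$, $N\le KL$ and $Ms+Nb<La$. For large $L$, Case II therefore lies in Regime 2, and $\kappa B=\ell$ there.

**Lemma A9.** *In Case II, the CTE policy is admissible and $C(\mathrm{CTE})\le L\min_q\Psi(q)+o(L\Theta)$.*

**Proof.** Given the states, the outcomes of the two sweeps are independent across processes. By (F1), an anomaly ends with $S_m<0$ with probability at most $\alpha e^{-h}$. The same bound holds for a normal process $m\le qM$ ending with $S_m>0$.

A normal process $m>qM$ is wrongly declared by sign only if it ends with $S_m>0$ and some anomaly ends with a negative sum. This has probability at most

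$$e^{-\ell-h}\cdot Le^{-B-h}=\alpha e^{-2h}.$$

Retesting adds at most $\alpha/2$ to each error. Since $h\ge\log2$, the policy is admissible.

Given the states, retesting occurs with probability at most $Ne^{-\ell-h}+Le^{-B-h}=o(1)$. By Lemma A1 and the bound on $\tau_m$ in Lemma A4, its conditional expected cost is at most $KL\Theta$. It therefore contributes $o(L\Theta)$.

Now condition on $\theta_m=1$. By (F1) and (F2), the mean times spent on the other processes are bounded as follows, up to a total error $O(Mh+Mse^{-h}+\Theta/M)=o(\Theta)$.

- A process $j\le qM$ that is not postponable takes $(X+Nb)/M$.
- A postponable process takes $X/M$ in the first sweep, and $(X+N(s+b))/M$ in both sweeps together.
- A process $j>qM$ takes $Y/M$.

These means sum to $O(\Theta)$, and the times are independent of the observations of $m$. The mean time spent on $m$ itself is $O(s+B)=o(\Theta)$.

If $m\le qM$, it is declared at the end of its first visit with probability at least $1-e^{-h}$. In all cases it waits for at most both sweeps and the retesting.

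Hence, up to $o(L\Theta)$ in total, the first visit to $j\le qM$ is charged at the rate $\sum_{m>j}c_mL/M=LW(j/M)$. All other sweep time is charged at the rate $LW(q)$. By the definition of postponable processes, the sum is $L$ times a Riemann sum for (4). The integrand is monotone and $O(\Theta)$, so the sum is $L\Psi(q)+o(L\Theta)$. ∎

**Proof of Theorem 2.** Lemmas A2 and A4 give $C^*\le C(\mathrm{LOP})\le(1+o(1))V$ for all parameters.

Consider Case I. In Regime 1, Lemma A6 gives the matching lower bound. In Regime 2, $W$ is convex and nonincreasing with $W(1)=0$, so $\int_q^1W\le(1-q)W(q)/2$. Therefore

$$\Psi'(q)-\Psi(1)\ge W(q)\Big[qNb'+(1-q)\big(Y'-X/2\big)\Big].$$

If $b'=b$, then $Y'\ge X/2$ by the definition of Case I. If $b'=La/N$, then $Y'\ge X$. In both situations $\min\Psi'\ge\Psi(1)$. Lemmas A7 and A8 then give $C^*\ge V-o(L\Theta)$.

In Case II, $b'=b$, so Lemmas A8 and A9 agree up to $o(L\Theta)$. Moreover, $X$ and $Nb$ are both at least $\Theta/K$, and $W(v)\ge(1-v)/K_0$. Thus

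$$\Psi(q)\ge X\int_0^qW+NbW(q)\ge\Theta/K,$$

and the relative error is $o(1)$. The formula for $V$ is Lemma A7. ∎

**Proof of Corollary 1.** The two models have the same marginals, and hence the same $V$. Theorem 1 gives $C^*_{\rm ind}\sim V$. If $\alpha\ge L^{-2}$, the right side of (5) is nonpositive, so Case I holds. This proves (a).

For equal costs, $W(v)=c(1-v)$, and

$$\Psi(q)\ge c\Big[\big(1-(1-q)^2\big)\frac X2+(1-q)^2Y\Big],$$

with equality at $q=0$ and $q=1$. In Case II the minimum is $\Psi(0)=cY$, while $\Psi(1)=cX/2$. This proves (b).

Under the conditions of (c), $2Y/X\to2/\gamma+2\nu D_1/D_0<1$. Case II thus holds for large $L$, and (c) follows from (b). ∎
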